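\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Proof of Adversarial Multivalid Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the coverage guarantee for MVP, the adversarial multivalid conformal predictor of Bastani, Gupta, Jung, Noarov, Ramalingam and Roth. The algorithm, the assumptions and the stated constant are unchanged. We observe that MVP's normalization pays for the curvature of its exponential surrogate loss. This gives a one-step inequality with no remainder term, and the theorem follows by taking expectations. With a larger learning rate, the same proof reduces the dependence on the number $N$ of group-bucket pairs from $\sqrt{N\ln N}$ to $\ln N$.
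\end{abstract}

\section{Introduction}

Consider a learner who sees examples $x_t\in\cX$ one at a time and must answer each with a set of plausible labels. Given a conformal score $s_t$, the learner picks a threshold $q_t$ and outputs $\{y: s_t(x_t,y)\le q_t\}$. These sets are \emph{multivalid} if they contain the true label about a $1-\delta$ fraction of the time on every subsequence obtained by fixing a group $G\in\cG$ for the example and one of $m$ buckets for the threshold. \citet{mvp} introduced an algorithm for this task, called MVP. Write $N=|\cG|m$. Their main theorem says that against a smooth adaptive adversary, MVP has coverage error $\tilde O(\sqrt{N/n})$ on each such subsequence, where $n$ is its length, up to a term that vanishes with the smoothness parameter. We give a new proof of this theorem, with the following properties.

\paragraph{No Remainder Term:}
The original proof bounds the change in a surrogate loss by a linear term plus a remainder. The remainder is proportional to the loss of the pairs being updated, with random coefficients that are summable along each transcript. To use this summability, that proof passes to a multiplicative recursion, unrolls it into a product, takes logarithms, regroups the remainders by pair, and only then takes expectations, of linear terms divided by the running loss. We need none of these steps. Whenever MVP updates a pair it also shrinks that pair's normalized error, a gain which the original proof discards. By keeping it, we obtain a surrogate loss satisfying
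\[
L_t\le L_{t-1}+(\text{linear term}),
\]
and the linear term is exactly what MVP is designed to control.

\paragraph{Full Strength:}
We analyze MVP itself, with its original learning rate, for every coverage target, smoothness level and number of groups. We obtain the constant that \citet{mvp} state, which is slightly smaller than the one their calculation yields (Remark~\ref{rem:constant}). The proof uses nothing beyond the exponential series, $1+x\le e^x$ and Jensen's inequality.

\paragraph{Logarithmic Dependence on Groups and Buckets:}
\citet{mvp} suspected that the factor $\sqrt N$ was due to their proof rather than to MVP. Our argument applies to all learning rates up to a constant, and at the largest of these it replaces $\sqrt{N\ln N}$ by $\ln N$.

\subsection{Additional Related Work}

The closest work is the original analysis of \citet{mvp}, which builds on the exponential surrogate loss of \citet{gupta}. Our loss is a modification of theirs. Our Lemma~\ref{lem:linear} is a condensed version of their bound on the linear term, which rests on the randomization between adjacent predictions used by \citet{fosterhart}; we include its proof but claim no novelty for it. The new step is Lemma~\ref{lem:step}.

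We know of no proof of the MVP guarantee other than the original one. Later papers obtain related guarantees for other algorithms. \citet{noarov} give predictions that are unbiased on many subsequences, at rates that scale with the length of each and are logarithmic in their number and in the horizon. \citet{ramalingam} derive multivalid coverage from group-conditional swap regret under a two-sided smoothness assumption. \citet{bharti} use portfolio algorithms to obtain group-conditional coverage with logarithmic dependence on the number of groups, without threshold calibration.

The shape of our argument is familiar from quadratic potentials, where one expands $(z+h)^2=z^2+2zh+h^2$ and predicts so that the cross term is not positive. This goes back to \citet{blackwell}; see \citet{perdomo} for an exposition through defensive forecasting. That argument does not apply directly to MVP, whose weights are exponential. Inequality~\eqref{eq:key} below is a substitute for the expansion of the square.

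Exponential potentials with a separate shrinking scale for each coordinate are known to admit additive error terms in prediction with expert advice. Examples are Adapt-ML-Prod \citep{gaillard} and AdaNormalHedge \citep{luo}. We borrow this idea. The errors in those analyses sum to a logarithm of the horizon, whereas we need a bounded sum, which we get by centering the potential at zero. The bound $(1-h^2)e^h\le 1+h$ that we use is a variant of the ``Prod'' inequality of \citet{prod}. Adding the tail of a convergent error series to a potential is a standard device \citep{robbins}.

\section{Preliminaries}

\subsection{Notation}

Features lie in $\cX$ and labels in $\cY$. The groups form a finite, nonempty family $\cG\subseteq 2^{\cX}$ and may intersect. We put $\cG(x)=\{G\in\cG:x\in G\}$ and $[m]=\{1,\dots,m\}$. The buckets are $B(i)=[\frac{i-1}{m},\frac im)$ for $i<m$ and $B(m)=[\frac{m-1}{m},1]$, where $m\ge2$.\footnote{This is implicit in \citet{mvp}: for $m=1$, MVP is undefined in the first round.} There are $N=|\cG|m\ge 2$ group-bucket pairs.

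As in \citet{mvp}, we fix $\epsilon>0$ and set
\[
f(n)=\sqrt{(n+1)\log^{1+\epsilon}(n+2)},\qquad
\alpha(n)=\frac{f(n)}{n},\qquad
K_\epsilon=\sum_{n=0}^\infty\frac1{f(n)^2}<\infty .
\]
The logarithm may be natural or binary. In either case $f(n)^2/(n+1)$ is increasing, and $f(n)\ge\sqrt2>\frac43$ for $n\ge1$.

\subsection{Online Uncertainty Quantification}

Fix a coverage target $1-\delta\in[0,1]$. Round $t$ has three steps, and all choices may depend on earlier rounds.
\begin{enumerate}
\item The learner announces a score function $s_t:\cX\times\cY\to[0,1]$. The adversary then selects a distribution, from which $(x_t,y_t)$ is drawn.
\item The learner sees $x_t$ and, using fresh randomness, selects a threshold $q_t\in[0,1]$.
\item The label $y_t$ is revealed. We abbreviate the realized score $s_t(x_t,y_t)$ to $s_t$.
\end{enumerate}
We write $\E_t$ and $\Pr_t$ for expectation and probability conditional on everything that precedes the draw in round $t$, together with $x_t$. Under this conditioning $q_t$ and $s_t$ are independent.

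Let $i_t$ be the index of the bucket containing $q_t$, and let $v_t=\mathbf 1[s_t\le q_t]-(1-\delta)\in[-1,1]$. A pair $(G,i)$ is \emph{active} in round $t$ if $x_t\in G$ and $i_t=i$. Its size and its coverage error after $t$ rounds are
\[
n_t^{G,i}=\sum_{\tau\le t}\mathbf 1[x_\tau\in G,\ i_\tau=i],\qquad
V_t^{G,i}=\sum_{\tau\le t}\mathbf 1[x_\tau\in G,\ i_\tau=i]\,v_\tau .
\]
Thus $V_t^{G,i}/n_t^{G,i}$ is the empirical coverage on the pair's active rounds, minus $1-\delta$.

\begin{definition}[Multivalid Coverage]
The thresholds $(q_t)_{t=1}^T$ are \emph{$(c\,\alpha(\cdot),m)$-multivalid} with respect to $\delta$ and $\cG$ if $|V_T^{G,i}|/n_T^{G,i}\le c\,\alpha(n_T^{G,i})$ for every pair of nonzero size. The least such $c\ge0$ is
\[
c_T=\max_{G\in\cG,\ i\in[m]}\frac{|V_T^{G,i}|}{f(n_T^{G,i})}.
\]
With $c_{\exp}=\E[c_T]$, we say that the thresholds are \emph{$(c_{\exp}\alpha(\cdot),m)$-multivalid in expectation}.
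\end{definition}

\section{The Algorithm and Our Analysis}
\label{sec:anal}

We first recall the assumption and the algorithm of \citet{mvp}. Both involve a resolution parameter $r\ge1$.

\begin{definition}[Smoothness]
The adversary is \emph{$(\rho,rm)$-smooth} if $\Pr_t[s_t\in I]\le\rho$ for every round $t$ and every closed interval $I\subseteq[0,1]$ of length at most $\frac1{rm}$.
\end{definition}

Given a learning rate $\eta>0$, write
\[
z_t^{G,i}=\frac{\eta\,V_t^{G,i}}{f(n_t^{G,i})},\qquad
\psi(z)=e^z+e^{-z}-2,\qquad
\psi'(z)=e^z-e^{-z}.
\]

\begin{algorithm}[H]
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
Observe $x_t$ and, for each $i\in[m]$, set
$\displaystyle C_{t-1}^i=\sum_{G\in\cG(x_t)}\frac{\psi'(z_{t-1}^{G,i})}{f(n_{t-1}^{G,i})}$.\;
\uIf{every $C_{t-1}^i$ is positive}{Set $q_t=0$.\;}
\uElseIf{every $C_{t-1}^i$ is negative}{Set $q_t=1$.\;}
\Else{
Pick $j\in[m-1]$ with $C_{t-1}^{j}C_{t-1}^{j+1}\le0$.\;
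Let $p=|C_{t-1}^{j+1}|\big/\big(|C_{t-1}^{j}|+|C_{t-1}^{j+1}|\big)$, reading $0/0$ as $1$.\;
Set $q_t=\frac jm-\frac1{rm}$ with probability $p$, and $q_t=\frac jm$ otherwise.\;
}
Output $\{y\in\cY:s_t(x_t,y)\le q_t\}$.\;
}
\caption{MVP$(\eta,m,r)$}
\end{algorithm}

\medskip
Part (a) below is the main theorem of \citet{mvp}.

\begin{theorem}
\label{thm:main}
Let $0<\eta\le1/\sqrt{5K_\epsilon}$. For every $(\rho,rm)$-smooth adversary, every adaptive choice of score functions and every $T$, the thresholds of MVP are $(c_{\exp}\alpha(\cdot),m)$-multivalid in expectation with respect to $\delta$ and $\cG$, with
\[
c_{\exp}\le\frac{4\ln(|\cG|m)}{3\eta}+\rho T .
\]
In particular:
\begin{enumerate}
\item[(a)] the rate $\eta=\sqrt{\frac{\ln(|\cG|m)}{2K_\epsilon|\cG|m}}$ gives $c_{\exp}\le\sqrt{4K_\epsilon|\cG|m\ln(|\cG|m)}+\rho T$;
\item[(b)] the rate $\eta=1/\sqrt{5K_\epsilon}$ gives $c_{\exp}\le3\sqrt{K_\epsilon}\,\ln(|\cG|m)+\rho T$.
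\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:constant}
The calculation in the arXiv version of \citet{mvp} arrives at the bound $\ln(2N)/\eta+2\eta K_\epsilon N+\rho T$. At the rate in (a), the first two terms add up to $(2+\frac{\ln2}{\ln N})\sqrt{2K_\epsilon N\ln N}$, which is more than $\sqrt2$ times the stated value. Theorem~\ref{thm:main} shows that the stated value is nevertheless correct.
\end{remark}

\subsection{Analysis}

We describe the argument here and give the three short proofs in Appendix~\ref{app:proofs}. The hypotheses of Theorem~\ref{thm:main} are in force throughout.

\begin{definition}[Surrogate loss]
For $t\ge0$, let
\[
L_t=|\cG|+\sum_{G\in\cG,\ i\in[m]}\Bigg(\psi(z_t^{G,i})+\sum_{k\ge n_t^{G,i}}\frac{2\eta^2}{f(k)^2}\Bigg).
\]
\end{definition}

The inner sum is a budget, of which a pair spends one term each time it is active. The constant $|\cG|$ lets the loss dominate the exponentials in any one bucket. Indeed, all terms of $L_t$ are nonnegative and $\psi(z)+1=\frac34e^{|z|}+\big(\frac12e^{|z|/2}-e^{-|z|/2}\big)^2$, so
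\begin{equation}
\label{eq:dominate}
L_t\ \ge\ \sum_{G\in\cG}\big(\psi(z_t^{G,i})+1\big)\ \ge\ \frac34\sum_{G\in\cG}e^{|z_t^{G,i}|}
\qquad\text{for every }i\in[m].
\end{equation}

An active pair of size $n$ moves from $z$ to $\lambda(z+h)$, where $h=\eta v_t/f(n)$ and $\lambda=f(n)/f(n+1)$. To second order, the step $h$ costs about $h^2\psi''(z)/2=h^2\psi(z)/2+h^2$. The shrinkage by $\lambda$ pays for the first of these two terms, and the budget pays for the second. Our first lemma is the exact form of this accounting.

\begin{lemma}
\label{lem:step}
In every round, $L_t\le L_{t-1}+\eta\,v_t\,C_{t-1}^{i_t}$.
\end{lemma}

MVP chooses its threshold to make the last term small on average.

\begin{lemma}
\label{lem:linear}
In every round, $\E_t\big[v_t\,C_{t-1}^{i_t}\big]\le\rho L_{t-1}$.
\end{lemma}

Together the lemmas give $\E_t[L_t]\le(1+\eta\rho)L_{t-1}$. Theorem~\ref{thm:main} then follows from \eqref{eq:dominate} and Jensen's inequality.

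\appendix
\section{Omitted Proofs from Section~\ref{sec:anal}}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For all real $z,h,\lambda$ with $\lambda^2+h^2\le1$,
\begin{equation}
\label{eq:key}
\psi\big(\lambda(z+h)\big)\ \le\ (1-h^2)\,\psi(z+h)\ \le\ \psi(z)+h\,\psi'(z)+2h^2 .
\end{equation}
The first inequality holds because the series $\psi(u)=2\sum_{k\ge1}u^{2k}/(2k)!$ gives $\psi(\lambda u)\le\lambda^2\psi(u)$. For the second, $(1\mp h)e^{\pm h}\le1$ implies $(1-h^2)e^{\pm(z+h)}\le(1\pm h)e^{\pm z}$; add these two bounds and subtract $2(1-h^2)$.

Now take a pair that is active in round $t$, and write $n=n_{t-1}^{G,i}$ and $z=z_{t-1}^{G,i}$. Then $z_t^{G,i}=\lambda(z+h)$ with $\lambda=f(n)/f(n+1)$ and $h=\eta v_t/f(n)$. Since $f(n)^2/(n+1)$ is increasing and $f(0)^{-2}\le K_\epsilon$,
\[
\lambda^2\le\frac{n+1}{n+2}
\qquad\text{and}\qquad
h^2\le\frac{\eta^2}{f(n)^2}\le\frac{\eta^2K_\epsilon}{n+1}\le\frac1{n+2},
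\]
so \eqref{eq:key} applies. The pair's budget drops by $2\eta^2/f(n)^2\ge2h^2$, so its summand in the loss grows by at most $h\psi'(z)=\eta v_t\psi'(z)/f(n)$. These bounds add up over the active pairs to $\eta v_tC_{t-1}^{i_t}$, and the other summands do not change.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Write $C^i=C_{t-1}^i$. In the sum defining $C^i$, pairs of size zero contribute nothing and all others have $f(n)>\frac43$. As $|\psi'(z)|\le e^{|z|}$, inequality \eqref{eq:dominate} gives $|C^i|\le L_{t-1}$.

Let $F(q)=\Pr_t[s_t\le q]-(1-\delta)$. By conditional independence, the quantity to be bounded is $\E_t[F(q_t)C^{i_t}]$. If every $C^i$ is positive, it equals $F(0)C^1\le\rho L_{t-1}$ by smoothness. If every $C^i$ is negative, it equals $F(1)C^m=\delta C^m\le0$. Otherwise the two candidate thresholds lie in $B(j)$ and $B(j+1)$, and $pC^j+(1-p)C^{j+1}=0$. The quantity then equals
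\[
(1-p)\,C^{j+1}\Big(F\big(\tfrac jm\big)-F\big(\tfrac jm-\tfrac1{rm}\big)\Big)\le\rho L_{t-1},
\]
because smoothness places the difference in $[0,\rho]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the two lemmas, $\E[L_t]\le(1+\eta\rho)\,\E[L_{t-1}]$. Since $m\ge2$ and $\eta^2K_\epsilon\le\frac15$, we have $L_0=|\cG|+2\eta^2K_\epsilon N\le\frac9{10}N$. Jensen's inequality and \eqref{eq:dominate} now give
\[
e^{\eta c_{\exp}}\ \le\ \E\big[e^{\eta c_T}\big]\ \le\ \tfrac43\,\E[L_T]\ \le\ \tfrac65N\,e^{\eta\rho T}\ \le\ N^{4/3}e^{\eta\rho T},
\]
where the last step uses $(\frac65)^3<2\le N$. Taking logarithms proves the general bound.

The rate in (a) is admissible because $\eta^2K_\epsilon=\frac{\ln N}{2N}\le\frac1{2e}<\frac15$, and it gives
\[
\frac{4\ln N}{3\eta}=\sqrt{\tfrac{32}{9}K_\epsilon N\ln N}\le\sqrt{4K_\epsilon N\ln N}.
\]
Part (b) follows from $\frac43\sqrt5<3$.
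\end{proof}

\end{document}
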